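# A short proof of ultimate boundedness for strategic learning in graphical games: Nash and minmax under persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the online learning theorem of Wang, Guay, Wang and Zhang for discrete-time graphical games with disturbances. The critic, actor and disturber weight errors are shown to be uniformly ultimately bounded under the original boundedness and excitation assumptions, together with two conditions that the original proof uses but the original statement omits: small learning rates and excited policy bases. The second condition holds automatically for linear bases, and a counterexample shows that it cannot be dropped for general bases. The proof rests on the fact that an unforced gradient step either fixes a vector or shortens it, and it also covers the minmax scheme. A second example shows that the associated simultaneous policy iteration can lose stability for arbitrarily large control weights.

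**Keywords:** multi-agent system, graphical game, reinforcement learning, persistence of excitation

## 1 Introduction

In distributed control of multi-agent systems (MAS), each agent acts on local information while its performance depends on its neighbors. Graphical games model this dependence by giving every agent its own cost. The resulting Hamilton-Jacobi equations are coupled and involve the system matrices, which has motivated the use of reinforcement learning.

Discrete-time graphical games are studied in Reference [1], and disturbances enter continuous-time graphical games as maximizing players in Reference [2]. Wang, Guay, Wang and Zhang [3] treat discrete-time MAS with disturbances and unknown dynamics. They propose policy iteration (PI) algorithms and implement them online with neural networks (NNs). Their main online result, Theorem 3, states that the NN weight errors are uniformly ultimately bounded (UUB), so that the networks approximate the Nash solution. Its proof is in the style of Reference [4]. It estimates a three-part Lyapunov function, introduces a virtual system, and invokes the invariance of uniform complete observability under output feedback.

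The tuning laws in question are least-mean-square recursions. Their exponential stability under persistent excitation is classical [5–7], as is the drift that can occur without it [8]. In numerical linear algebra, a matrix that either fixes a vector or shortens it is called paracontracting, and products of such matrices are handled by compactness [9,10]. We borrow that idea. In linear quadratic games, gradient play can lose closed-loop stability [11], whereas PI that updates one player at a time preserves it in the setting of Reference [12].

In this article, the online theorem is reduced to two lemmas of a few lines each, and no external result is invoked. Lemma 1 is the classical stability estimate, proved by paracontraction. Lemma 2, which to our knowledge is new, shows that a bounded and exciting critic regressor forces the data to be bounded and exciting. This supplies the bound on the stage cost that is taken for granted in Reference [3]. The same proof gives the minmax result, Theorem 4 of Reference [3].

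The statement proved here is not word for word the printed one. Excitation of the critic is understood among symmetric matrices, since otherwise it never holds. We also state two conditions that the original proof needs: a bound on the learning rates, which we relax, and excitation of the policy bases, which we derive for linear bases. Without the latter the statement is false (Section 4.1). The PI result, Theorem 1 of Reference [3], is not reproved, because it fails when the Q-function is formed from the actual cost-to-go (Section 4.2).

***Notations:*** The Euclidean norm of a vector and the Frobenius norm of a matrix are written $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. The space of real symmetric $n\times n$ matrices is $\mathbb S^n$. The all-ones vector is $\mathbf 1$, and $\mathrm{col}(\cdot)$ stacks its arguments.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

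The $N$ followers communicate over a directed graph with weights $a_{ij}\ge0$. Agent $i$ has neighbors $N_i=\{j: a_{ij}>0\}$ and in-degree $d_i=\sum_j a_{ij}$. Its pinning gain $g_i$ is $1$ if it observes the leader and $0$ otherwise. The subscript $-i$ collects the signals of its neighbors.

### 2.2 Problem formulation

The leader and the followers obey $x_{0,k+1}=Ax_{0,k}$ and $x_{i,k+1}=Ax_{i,k}+B_iu_{i,k}+E_iw_{i,k}$, with controls $u_{i,k}$ and disturbances $w_{i,k}$. The tracking error $\delta_{i,k}=\sum_{j\in N_i}a_{ij}(x_{j,k}-x_{i,k})+g_i(x_{0,k}-x_{i,k})$ satisfies

$$
\delta_{i,k+1}=A\delta_{i,k}-(d_i+g_i)(B_iu_{i,k}+E_iw_{i,k})+\sum_{j\in N_i}a_{ij}(B_ju_{j,k}+E_jw_{j,k}). \tag{1}
$$

In the cooperative game, $u_i$ minimizes and $w_i$ maximizes the sum over time of

$$
r_i=\delta_i^\top Q_{ii}\delta_i+\sum_{j\in N_i\cup\{i\}}\big(u_j^\top R_{ij}u_j-\beta^2w_j^\top T_{ij}w_j\big).
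$$

A Nash solution is a profile in which every pair $(u_i,w_i)$ is a saddle point against the remaining policies. In the non-cooperative game, $R_{ij}$ is replaced by $-\beta^2R_{ij}$ for $j\ne i$, and the minmax policy $u_i$ minimizes against the worst $(u_{-i},w_i,w_{-i})$.

From now on an agent is fixed and its index is dropped. The only feature of the model needed in Section 3 is that, in both games,

$$
r_k=z_k^\top\Lambda z_k,\qquad z_k=\mathrm{col}(\delta_{i,k},u_{i,k},u_{-i,k},w_{i,k},w_{-i,k})\in\mathbb R^{n_z},
$$

with a constant matrix $\Lambda$ and $n_z\ge2$. The recorded inputs in $z_k$ include any probing signals.

### 2.3 Persistence of excitation

**Definition 1.** A sequence $v_k$ in a finite-dimensional Euclidean space $X$ is *persistently exciting* (PE) if there are an integer $L\ge1$ and $\mu>0$ such that

$$
\sum_{l=k}^{k+L-1}\langle v_l,\xi\rangle^2\ge\mu\|\xi\|^2\qquad\text{for all } k \text{ and all }\xi\in X .
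$$

**Definition 2.** An error $\theta_k$ is *UUB* if there is $B>0$ with the following property. For each $c>0$ there is $\tau$, independent of $k_0$, such that $\|\theta_{k_0}\|\le c$ implies $\|\theta_k\|\le B$ for all $k\ge k_0+\tau$.

**Lemma 1.** *Let $v_k$ be PE with $\|v_k\|\le b$, let $0<\alpha b^2<2$, and let*

$$
\theta_{k+1}=\theta_k-\alpha\big(\langle v_k,\theta_k\rangle+e_k\big)v_k. \tag{2}
$$

*There is $\rho\in(0,1)$, depending only on $\alpha,b,L,\mu$ and $\dim X$, such that for all $k\ge k_0$*

$$
\|\theta_k\|\le\rho^{\lfloor (k-k_0)/L\rfloor}\|\theta_{k_0}\|+\frac{\alpha bL}{1-\rho}\,\sup_{l\ge k_0}|e_l| .
$$

*Proof.* Put $M_v\xi=\xi-\alpha\langle v,\xi\rangle v$. Then

$$
\|M_v\xi\|^2=\|\xi\|^2-\alpha(2-\alpha\|v\|^2)\langle v,\xi\rangle^2 .
$$

So for $\|v\|\le b$, the map $M_v$ fixes $\xi$ if $v\perp\xi$ and strictly shortens it otherwise.

The tuples $(p_1,\dots,p_L,\xi)$ with $\|p_l\|\le b$, $\|\xi\|=1$ and $\sum_l\langle p_l,\xi\rangle^2\ge\mu$ form a compact set. On this set $\|M_{p_L}\cdots M_{p_1}\xi\|<1$, because the first $p_l$ not orthogonal to $\xi$ shortens it and no later factor lengthens it. By compactness, these norms have a common bound $\rho\in(0,1)$.

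Let $\bar e=\sup_{l\ge k_0}|e_l|$. Each step of (2) applies $M_{v_k}$ and adds a vector of norm at most $\alpha b\bar e$. Hence, for $k\ge k_0$,

$$
\|\theta_{k+t}\|\le\|\theta_k\|+\alpha bL\bar e\quad(0\le t<L),\qquad \|\theta_{k+L}\|\le\rho\|\theta_k\|+\alpha bL\bar e .
$$

Use the first inequality once, iterate the second, and sum the geometric series. $\square$

**Lemma 2.** *Let $n_z\ge2$. If $\eta_k=z_{k+1}z_{k+1}^\top-z_kz_k^\top$ is PE in $\mathbb S^{n_z}$ and $\|\eta_k\|\le\bar\eta$, then $z_k$ is PE and bounded, with constants depending only on $L,\mu,\bar\eta$.*

*Proof.* Fix $k$ and a unit vector $\xi$, and put $\nu=\sqrt{\mu/L}$. Since $\langle\eta_l,\xi\xi^\top\rangle=(\xi^\top z_{l+1})^2-(\xi^\top z_l)^2$, Definition 1 applied to $\xi\xi^\top$ gives an $l\in[k,k+L]$ with $(\xi^\top z_l)^2\ge\nu$. Thus $z_k$ is PE.

Now choose $\xi\perp z_k$, and for the corresponding $l$ put $D=z_lz_l^\top-z_kz_k^\top$. Telescoping gives $\|D\|\le L\bar\eta$, so $\sqrt\nu\,\|z_l\|\le\|D\xi\|\le L\bar\eta$. Therefore

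$$
\|z_k\|^2\le\|z_l\|^2+\|D\|\le (L\bar\eta)^2/\nu+L\bar\eta. \qquad\square
$$

## 3 Online implementation

### 3.1 Cooperative graphical game

The networks and tuning laws are those of Reference [3]. The critic is $\hat Q_k(z)=z^\top W_c^kz$ with $W_c^k\in\mathbb S^{n_z}$. With $\eta_k$ as in Lemma 2, it is tuned by

$$
W_c^{k+1}=W_c^k-\alpha_c\big(r_k+\langle W_c^k,\eta_k\rangle\big)\eta_k . \tag{3}
$$

The actor $\hat u_k(\delta)=W_a^{k\top}\phi_a(\delta)$ and the disturber $\hat w_k(\delta)=W_d^{k\top}\phi_d(\delta)$ are tuned by

$$
W_s^{k+1}=W_s^k-\alpha_s\phi_s(\delta_k)\big(W_s^{k\top}\phi_s(\delta_k)-y_{s,k}\big)^\top,\qquad s\in\mathcal P=\{a,d\}. \tag{4}
$$

The targets $y_{a,k}$ and $y_{d,k}$ form the stationary point of $\hat Q_k$ with respect to $(u_i,w_i)$.

As in Reference [3], optimal weights are taken as given. The form $Q^*(z)=z^\top W_c^*z$, with $W_c^*\in\mathbb S^{n_z}$, represents the solution of the Hamilton-Jacobi-Isaacs equation, and $u^*=W_a^{*\top}\phi_a$, $w^*=W_d^{*\top}\phi_d$ represent the Nash policies. Define the weight errors $\tilde W_s^k=W_s^k-W_s^*$ and the residuals

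$$
e_{c,k}=r_k+\langle W_c^*,\eta_k\rangle,\qquad e_{s,k}=W_s^{*\top}\phi_s(\delta_k)-y_{s,k}\quad(s\in\mathcal P).
$$

**Assumption 1** (Assumption 3 of Reference [3]).

1) The optimal weights are bounded.
2) The sequence $\eta_k$ is PE in $\mathbb S^{n_z}$.
3) $\|\eta_k\|\le\bar\eta$, and $\|\phi_s(\delta_k)\|\le\bar\phi_s$ for $s\in\mathcal P$.
4) The targets $y_{s,k}$ are bounded.

**Assumption 2.**

1) $0<\alpha_c\bar\eta^2<2$, and $0<\alpha_s\bar\phi_s^2<2$ for $s\in\mathcal P$.
2) For each $s\in\mathcal P$, either $\phi_s(\delta)=\delta$ or the sequence $\phi_s(\delta_k)$ is PE.

**Remark 1.** Since $\eta_k$ is symmetric, it cannot be PE among all square matrices. An antisymmetric part of $W_c$ would neither be updated nor affect $\hat Q_k$. This is why we work in $\mathbb S^{n_z}$.

**Remark 2.** Assumption 2 asks no more than the proof in Reference [3] uses. The sign requirements on its Lyapunov difference amount to $\alpha_c\bar\eta^2\le1$ and $\alpha_s\bar\phi_s^2\le\frac12$, although these inequalities are printed reversed near its end. Its last step repeats the critic's observability argument for the actor and disturber, which requires their bases to be PE. The simulations there use $\phi_s(\delta)=\delta$.

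The main result now follows directly from the two lemmas.

**Theorem 1.** *Let every agent tune its networks by (3) and (4) under Assumptions 1 and 2. Then the residuals are bounded, and there are $\rho\in(0,1)$, $L\ge1$ and $C>0$ such that*

$$
\|\tilde W_s^k\|\le\rho^{\lfloor (k-k_0)/L\rfloor}\|\tilde W_s^{k_0}\|+C\sup_{l\ge k_0}\|e_{s,l}\|,\qquad k\ge k_0,\quad s\in\{c\}\cup\mathcal P. \tag{5}
$$

*These constants and the residual bounds depend only on $\Lambda$, the dimensions, the learning rates and the constants in the assumptions. Consequently:*

1) *The critic, actor and disturber weight errors are UUB.*
2) *The networks converge to the approximate optimal Q-function and the approximate Nash solution. That is, if $B$ is the ultimate bound in 1), then for all large $k$ and all $z,\delta$,*

$$
|\hat Q_k(z)-Q^*(z)|\le B\|z\|^2,\quad \|\hat u_k(\delta)-u^*(\delta)\|\le B\|\phi_a(\delta)\|,\quad \|\hat w_k(\delta)-w^*(\delta)\|\le B\|\phi_d(\delta)\|.
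$$

*Proof.* By Lemma 2, $z_k$ is bounded, and hence so is $r_k$. With Assumption 1, all residuals are bounded. Lemma 2 also shows that $z_k$, and hence its subvector $\delta_k$, is PE. So $\phi_s(\delta_k)$ is PE in both cases of Assumption 2.2.

Subtracting the optimal weights from (3) and (4) gives

$$
\tilde W_c^{k+1}=\tilde W_c^k-\alpha_c\big(\langle\eta_k,\tilde W_c^k\rangle+e_{c,k}\big)\eta_k,\qquad
\tilde W_s^{k+1}=\tilde W_s^k-\alpha_s\phi_s(\delta_k)\big(\phi_s(\delta_k)^\top\tilde W_s^k+e_{s,k}^\top\big).
$$

The first equation is (2) in $\mathbb S^{n_z}$, and each column of the second is (2) with $v_k=\phi_s(\delta_k)$. Lemma 1 holds however the sequences are generated, so it applies despite the coupling between networks and agents. Combining the columns and taking the largest of the finitely many constants gives (5), and hence 1).

The three differences in 2) equal $z^\top\tilde W_c^kz$, $\tilde W_a^{k\top}\phi_a(\delta)$ and $\tilde W_d^{k\top}\phi_d(\delta)$, so 2) follows from 1). $\square$

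**Remark 3.** "Approximate" has the same meaning as in the proof in Reference [3], namely up to an ultimately bounded weight error. Neither proof gives an explicit ultimate bound on the weights or shows that it is small. Estimate (5) adds that the transient is exponential and that $\limsup_k\|\tilde W_s^k\|\le C\limsup_k\|e_{s,k}\|$.

### 3.2 Non-cooperative graphical game

The minmax scheme adds two adversary networks for each $j\in N_i$, which estimate the worst $u_j$ and $w_j$. Their outputs replace $u_{-i}$ and $w_{-i}$ in $z_k$, and the targets form the stationary point of the critic with respect to all inputs. The tuning laws are again (3) and (4), with $\mathcal P$ enlarged to include the adversaries. The optimal weights now represent the minmax solution, and Assumption 1 becomes Assumption 4 of Reference [3].

**Theorem 2.** *Under Assumptions 1 and 2 for the enlarged set $\mathcal P$, the critic, actor, disturber and adversary weight errors satisfy (5) and are UUB. The critic and the actor converge to the approximate minmax Q-function and policy in the sense of Theorem 1.*

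*Proof.* The proof of Theorem 1 uses neither the signs in $\Lambda$, nor the formula for the targets, nor the size of the finite set $\mathcal P$. It applies unchanged. $\square$

## 4 Necessity and counterexamples

Nothing in this section is needed for Theorems 1 and 2.

### 4.1 The role of Assumption 2

Some bound on the learning rates is necessary. If $v_k\equiv1$ and $\alpha\ge2$, the difference of two solutions of (2) is multiplied by $1-\alpha$ at each step, so (2) is not UUB. The next result shows that, for given data, excitation is also necessary, and it records what remains true without it.

**Proposition 1.** *Fix sequences with $\|v_k\|\le b$ and $|e_k|\le\bar e$, and let $0<\alpha b^2<2$.*

1) *Recursion (2) is UUB if and only if $v_k$ is PE.*
2) *With or without PE,*

$$
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\langle v_k,\theta_k\rangle^2\le\Big(1+\frac{2}{2-\alpha b^2}\Big)^2\bar e^{\,2}.
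$$

*Proof.* See Appendix. $\square$

Thus, if Assumption 2.2 is dropped, the critic error is still UUB and the policy errors along the trajectory are still bounded in mean square. The actor weights, however, can be unbounded. The following example realizes the drift mechanism of Reference [8] inside the game.

**Example 1.** Take one pinned scalar follower with $A=0$, $B_1=-1$, $E_1=0$ and $Q_{11}=R_{11}=T_{11}=\beta=1$. Then $\delta_{k+1}=u_k$ and $r=\delta^2+u^2-w^2$. The Nash policies are zero, so we may take $W_a^*=W_d^*=0$ and $W_c^*=\mathrm{diag}(1,2,-1)$.

*The data.* Choose a periodic sequence $(m_k,\sigma_k)\in\{1,2,3\}\times\{\pm1\}$ in which $(m_{k-1},m_k,m_{k+1},\sigma_k)$ takes every possible value. Starting from a large time, set

$$
\delta_k=m_k+\frac1{4\sqrt k},\qquad u_k=\delta_{k+1},\qquad w_k=\sigma_k\sqrt{\delta_k^2+\delta_{k+1}^2+\tfrac12\delta_k(\delta_{k+1}-\delta_{k-1})}.
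$$

The radicand is at least $\delta_k^2+1-\frac32\delta_k>0$, and the data are bounded. The recorded $w_k$ is not square summable, but by Lemma 2 this is so whenever Assumption 1 holds.

*Excitation.* First omit the term $1/(4\sqrt k)$, so that the data are periodic. If $H\in\mathbb S^3$ is orthogonal to $\eta_k$ over a period, then $z_k^\top Hz_k$ is constant. Varying $\sigma_k$ alone gives $H_{\delta w}=H_{uw}=0$. Varying $m_{k-1}$ alone then gives $H_{ww}=0$. The remaining quadratic form in $(\delta,u)$ is constant on $\{1,2,3\}^2$, so it is zero. Hence the periodic $\eta_k$ is PE. The actual $\eta_k$ differs from it by a term tending to zero, and so is PE from a large time on.

*The critic and disturber.* Initialize the critic at $\hat Q(z)=\delta^2+u^2-w^2+\frac12\delta u$. The temporal difference error in (3) is

$$
r_{k+1}+\tfrac12\delta_{k+1}(\delta_{k+2}-\delta_k)=0,
$$

so the critic never moves. The targets are $y_{a,k}=-\delta_k/4$ and $y_{d,k}=0$. Take $\phi_d(\delta)=\delta$ and initialize $W_d$ at zero, where it stays.

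*The actor.* Take $\phi_a(\delta)=\sin2\pi\delta$. Assumption 1 now holds in full. Choose any learning rates satisfying Assumption 2.1 with $\bar\phi_a=1$. The numbers $v_k=\phi_a(\delta_k)$ lie in $[k^{-1/2},2k^{-1/2}]$, and

$$
W_a^{k+1}=(1-\alpha_av_k^2)W_a^k-\tfrac14\alpha_av_k\delta_k .
$$

If $W_a^k$ were bounded, its increments would be at most $-\alpha_a/(4\sqrt k)+O(1/k)$. These sum to $-\infty$, a contradiction. So $\tilde W_a^k$ is unbounded.

The same recursion gives $W_a^k=O(\sqrt k)$, so the actor output $W_a^kv_k$ is bounded. The data are therefore produced in closed loop by the networks plus bounded probing signals.

### 4.2 Simultaneous policy iteration

In Algorithm 1 of Reference [3], each agent forms $Q_i$ as $r_i$ plus the cost-to-go $V_i$ of the current policies from the next state. An inner loop updates $w_i$. All agents then simultaneously minimize $Q_i$ over $u_i$, with $u_{-i}$ held fixed. Theorem 1 there asserts convergence from any admissible policies when $R_{ii},T_{ii}$ are large and the neighbor weights are relatively small.

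That reference writes $V_i$ as a function of $\delta_i$ alone. The sum defining $V_i$ generally depends on the other errors too, and we use this sum.

**Example 2.** Take three scalar followers with $a_{ij}=g_i=B_i=Q_{ii}=1$ for $j\neq i$, $E_i=0$ and $A=4\lambda/3$, where $\lambda=0.999$. Let $R_{ii}=R>0$ and $R_{ij}=\kappa R$ with $\kappa\ge0$. The values of $R$, $\kappa$, $\beta>0$ and the disturbance weights are arbitrary. Since $E_i=0$, the inner loop leaves the initial disturbance policy $w_i=0$ unchanged.

Start from $u_i=\lambda\delta_i/3$, and let $\bar\delta$ be the mean of the three errors. By (1), the closed loop is $\delta\mapsto\lambda\bar\delta\mathbf 1$, so these policies are admissible. Put

$$
c_1=\frac1R+\frac{\lambda^2}9,\qquad c_2=\frac{2\kappa\lambda^2}9,\qquad c=c_1+c_2>0.11,\qquad\gamma=\frac{\lambda^2}{1-\lambda^2}>499 .
$$

Summing the stage costs gives

$$
V_i/R=c_1\delta_i^2+\frac{c_2}2\sum_{j\ne i}\delta_j^2+c\gamma\bar\delta^2 .
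$$

At $\delta=\mathbf 1$, write $u_i=\lambda/3+t$. Up to an additive constant, $Q_i/R$ is the strictly convex function

$$
f(t)=(\lambda/3+t)^2+c_1(\lambda-3t)^2+c_2(\lambda+t)^2+c\gamma(\lambda-t/3)^2 .
$$

Its minimizer $t^*$ exceeds $2$, because

$$
\tfrac12f'(2)<3+18c-\tfrac13c\gamma\big(\lambda-\tfrac23\big)<3-37c<0 .
$$

The updated policies are linear in $\delta$, and all three agents choose the same $t^*$. The new closed loop therefore maps $\mathbf 1$ to $(\lambda-t^*)\mathbf 1$, with $\lambda-t^*<-1$. After one update the system is unstable and the costs from $\mathbf 1$ are infinite, however large $R$ is and however small $\kappa$ is.

## 5 Conclusions

This article proved ultimate boundedness of the weight errors in the Nash and minmax learning schemes, assuming bounded regressors and targets, an excited critic, small learning rates, and linear or excited policy bases. The proof consists of one compactness argument and one observation on the critic regressor. The counterexamples show that excitation of general bases cannot be omitted, and that large weights alone do not keep simultaneous PI admissible.

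## 6 Appendix

***Proof of Proposition 1.*** **1)** Sufficiency is Lemma 1. Conversely, let $B$ be an ultimate bound, and take $\tau$ from Definition 2 with $c=4B$. Fix $k$ and a unit vector $\xi$, and put $\Phi=M_{v_{k+\tau-1}}\cdots M_{v_k}$. The solutions starting at time $k$ from $4B\xi$ and from $0$ differ by $4B\Phi\xi$ at time $k+\tau$. Hence $\|\Phi\xi\|\le\frac12$. Since no factor of $\Phi$ increases norms, telescoping gives

$$
\tfrac12\le\|\xi-\Phi\xi\|\le\sum_{l=k}^{k+\tau-1}\|\xi-M_{v_l}\xi\|\le\alpha b\sum_{l=k}^{k+\tau-1}|\langle v_l,\xi\rangle| .
$$

By the Cauchy-Schwarz inequality, $v_k$ is PE with $L=\tau$ and $\mu=1/(4\alpha^2b^2\tau)$.

**2)** This is the usual energy estimate (cf. Reference [13]). With $\varepsilon_k=\langle v_k,\theta_k\rangle+e_k$ and $h=2-\alpha b^2$,

$$
\|\theta_{k+1}\|^2-\|\theta_k\|^2\le-\alpha h\varepsilon_k^2+2\alpha\varepsilon_ke_k\le-\frac{\alpha h}2\varepsilon_k^2+\frac{2\alpha}h\bar e^{\,2}.
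$$

Summing gives $\limsup_K\frac1K\sum_{k<K}\varepsilon_k^2\le(2\bar e/h)^2$. The claim follows from $\langle v_k,\theta_k\rangle=\varepsilon_k-e_k$ and the triangle inequality in $\mathbb R^K$. $\square$
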